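# Posterior Consistency of Factor Dimensionality at a Nearly Minimax Eigengap in Column-Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak the factors of a high-dimensional factor model can be while their number $k$ remains recoverable, when each column of the $p\times k$ loading matrix has at most $s$ nonzero entries. We construct a prior, free of $s$, $k$ and the noise variance, whose posterior concentrates on $k$ once the eigengap exceeds a multiple of $\sqrt{(s\sqrt k+k)\log p/n}$ times the noise variance. Ohn and Kim (2022) required $s\sqrt{k\log p/n}$ times the largest eigenvalue, with $s$ known. For $k\le s^2$ our eigengap has order $k^{1/4}\sqrt{s\log p/n}$, and a minimax lower bound shows that the fourth root of $k$ is unavoidable.

**Keywords:** adaptation, eigengap, factor dimensionality, factor model, minimax lower bound, posterior consistency.

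## 1 Introduction

A factor model attributes the correlations among many observed variables to a few latent ones. We consider $p$-dimensional observations generated independently by

$$Y_i\mid Z_i\sim\mathsf N(BZ_i,\sigma^2I),\qquad Z_i\sim\mathsf N(0,I_K),\qquad i=1,\dots,n,\tag{1.1}$$

so that their covariance matrix is $\Sigma=BB^\top+\sigma^2I$. Suppose that the true loading matrix $B_0$ has $k$ columns, each with at most $s$ nonzero entries. Whether the *factor dimensionality* $k$ can be recovered depends on the *eigengap* $\lambda_k(B_0B_0^\top)$.

Classical frequentist procedures use information criteria or sample eigenvalues (Bai and Ng, 2002; Onatski, 2010). For loadings with $r$ nonzero *rows*, unit noise variance and spikes of comparable size, Cai et al. (2015) showed that the optimal eigengap is $\sqrt{r\log(ep/r)/n}$. Under column sparsity $r$ can equal $sk$, so their result asks for an eigengap of order $\sqrt{sk/n}$, up to a logarithm.

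On the Bayesian side, Pati et al. (2014) derived contraction rates for $\Sigma$, and Ročková and George (2016) bounded the posterior dimensionality by a multiple of $sk$. Gao and Zhou (2015) proved exact recovery for orthogonal loadings, a constant eigengap and $k\lesssim\log p$. Ohn and Kim (2022, Theorem 3.2) allowed general column-sparse loadings and larger $k$. Their Indian buffet prior depends on $s$, and they need an eigengap of order $\|\Sigma_0\|\,s\sqrt{k\log p/n}$.

Ohn et al. (2024) obtained adaptation under row sparsity. They need an eigengap of order $\|\Sigma_0\|\sqrt{rk\log p/n}$, a minimum signal in every nonzero row and, for exact recovery, $k\lesssim\log p/\log n$. For a recent Dirichlet process prior, Bhattacharya and Bhattacharya (2026) exclude underestimation and leave overestimation as a conjecture.

Our main contribution is an adaptive prior that recovers $k$ under the condition

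$$\lambda_k(B_0B_0^\top)\ge C_0\,\sigma_0^2\sqrt{\frac{(s\sqrt k+k)\log p}{n}}.\tag{1.2}$$

This is smaller than the requirement of Ohn and Kim (2022) by a factor of order $(\|\Sigma_0\|/\sigma_0^2)(\sqrt s\,k^{1/4}\wedge s)$. It is also smaller than $\sigma_0^2\sqrt{sk\log p/n}$ by a factor of order $k^{1/4}\wedge\sqrt s$. We prove that, for $k\le s^2$ and $s^2k\le p^{1-\gamma}$, no method can improve the order of (1.2) by more than $(k\wedge\log p)^{1/4}$.

Section 2 introduces the assumptions and the prior. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Appendix A.

### 1.1 Notation

We write $L=\log p$, $Y=(Y_1,\dots,Y_n)\in\mathbb R^{p\times n}$ and $S=YY^\top/n$. The density and law of $Y$ are $f_\Sigma$ and $\mathbb P_\Sigma$, and $\mathbb P_0,\mathbb E_0$ refer to the true $\Sigma_0$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $e_j$ is a coordinate vector. We put

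$$\varrho(\Sigma)=\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F.$$

## 2 Assumptions and prior distribution

### 2.1 Assumptions

Fix $c_0>0$ and $\nu\ge1$. Let $\mathcal D(p,k,s,\eta)$ consist of the matrices $\Sigma=BB^\top+\sigma^2I$ such that $B\in\mathbb R^{p\times k}$ has at most $s$ nonzero entries per column and

$$\sigma^2\ge c_0,\qquad\|\Sigma\|\le p^\nu,\qquad\lambda_k(BB^\top)\ge\eta\sigma^2.$$

The quantities $p,k,s,\eta$ may depend on $n$. We assume that $\Sigma_0=B_0B_0^\top+\sigma_0^2I$ belongs to this class, where

- **(B1)** $p\ge n$;
- **(B2)** $s,k\ge1$ and $sk\log p=o(n)$;
- **(B3)** $\eta=C_0\sqrt{(s\sqrt k+k)\log p/n}$ for a sufficiently large constant $C_0$.

Ohn and Kim (2022) assume $p>n$, $\|\Sigma_0\|\le c_n\lesssim s$, $c_n^2s^2k\log p=o(n)$, and an eigengap exceeding a large multiple of $c_ns\sqrt{k\log p/n}$. Since $c_n\ge\sigma_0^2\ge c_0$, their assumptions imply ours.

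### 2.2 Prior and its properties

We build $B$ from the matrix with no columns by three kinds of operations. When the current matrix has $j$ columns, they act as follows, the last two requiring $j\ge1$.

| Operation | Effect | Real parameters | Cost |
|---|---|---|---|
| $\mathsf{add}_J$, $\emptyset\ne J\subset\{1,\dots,p\}$ | append a column $y$ supported on $J$ | $y_J$ | $\lvert J\rvert$ |
| $\mathsf{mix}$ | replace $B$ by $B(I+uv^\top)$ | $u,v\in\mathbb R^j$ | $2j$ |
| $\mathsf{drop}$ | delete the last column | none | $1$ |

A *word* $w$ is a finite, possibly empty, admissible sequence of operations. Let $d(w)$ be its total cost and $K=K(w)$ its final number of columns. For fixed $A,a_0,b_0>0$, we draw

$$\Pi(w)\propto p^{-3d(w)-AK(w)^2}.\tag{2.1}$$

Given $w$, all real parameters are independent standard Cauchy variables. Independently, $\sigma^2\sim\mathsf{IG}(a_0,b_0)$.

Words containing only $\mathsf{add}$ give a spike and slab prior with complexity weights like those of Castillo et al. (2015). The other two operations allow a linear combination of all the factors to be inserted or removed at a small prior cost.

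From now on, the positive constants $c,C,C_1,C_2,M_1,M_2$ depend only on $(c_0,\nu,a_0,b_0)$. In particular, they do not depend on $A$ or $C_0$. All statements are for sufficiently large $n$.

#### Size of the support

**Lemma 2.1.** *We have $\sum_wp^{-2d(w)}\le2$. Hence the normalizing constant in (2.1) lies in $[1,2]$, and at most $2p^{2D}$ words have cost at most $D$.*

Let $\mathcal B_D$ be the set of matrices produced by words of cost at most $D$. They have at most $D$ columns and at most $D$ nonzero rows.

**Lemma 2.2.** *Let $D\le p$ and $t$ be positive integers. The matrices in $\mathcal B_D$ with entries bounded by $p^t$ can be partitioned into at most $p^{CtD}$ cells, such that matrices in one cell have the same size and differ entrywise by at most $p^{-t}$.*

#### Prior concentration near the true covariance matrix

**Lemma 2.3.** *Under (B1)–(B3), $\Pi(\varrho(\Sigma)\le1/n)\ge p^{-Ak^2-Csk}$.*

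#### Prior cost of editing a loading matrix

Let $\Pi_j$ be the prior law of $B$ restricted to $\{K=j\}$, without renormalization. Let $g$ be a sequence of operations of total cost $d$ that leads from $j$ to $j'$ columns. Write $g_\xi(B)$ for its output with real parameters $\xi$. For $t\ge1$ and a continuous $\psi\ge0$, define

$$T_g\psi(B)=\sup_{\|\xi\|_\infty\le p^t}\mathbb E\,\psi\big(g_{\xi+U}(B)\big),$$

where the coordinates of $U$ are independent and uniform on $[-p^{-t},p^{-t}]$.

**Lemma 2.4.** $\displaystyle\int T_g\psi\,d\Pi_j\le p^{(3t+4)d+A(j'^2-j^2)}\int\psi\,d\Pi_{j'}$.

## 3 Asymptotic properties of the posterior distribution

### 3.1 Posterior contraction rate of the covariance matrix

Put $D=M_1sk$, $\epsilon=M_2\sqrt{skL/n}$ and

$$\mathcal G=\{(B,\sigma^2):B\in\mathcal B_D,\ \varrho(\Sigma)\le\epsilon\}.$$

**Theorem 3.1.** *There are $M_1,M_2\ge1$ such that, for every $A>0$, under (B1)–(B3) with $C_0$ sufficiently large,*

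$$\sup_{\Sigma_0\in\mathcal D(p,k,s,\eta)}\mathbb E_0\,\Pi(\mathcal G^c\mid Y)=o(1).$$

Thus $\Sigma$ contracts at rate $\|\Sigma_0\|\sqrt{sk\log p/n}$ in both Frobenius and spectral norm. The spectral rate that Ohn and Kim (2022) obtain together with recovery of a growing $k$ is $\sqrt s$ times larger.

### 3.2 Posterior consistency of the factor dimensionality

Let $\mathsf K^+(B)$ be the number of nonzero columns of $B$. The following is our main result.

**Theorem 3.2.** *There is $A_0=A_0(c_0,\nu,a_0,b_0)$ such that, for every $A\ge A_0$, under (B1)–(B3) with $C_0$ sufficiently large,*

$$\inf_{\Sigma_0\in\mathcal D(p,k,s,\eta)}\mathbb E_0\,\Pi\big(\mathsf K^+(B)=\operatorname{rank}(B)=k\mid Y\big)\to1.$$

Contraction alone cannot give this, because $\eta=o(\epsilon)$ when $s$ and $k$ diverge. We instead compare neighboring models, as Yang et al. (2016) do in variable selection.

To exclude overestimation, we show that a suitable projection of the latent signal lowers its rank without decreasing its *expected* posterior density, apart from an error due to $\sigma^2$. The argument combines log-concavity and symmetry, in the spirit of Anderson (1955).

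To exclude underestimation, we show that the likelihood increases substantially when we add a suitable column. It combines the fitted columns with only $O(\sqrt k)$ true ones, so its prior cost is $O((s\sqrt k+k)L)$. The sparsification step is Maurey's sampling argument, in a form close to the transfer principle of Oliveira (2013, Lemma 5.1).

**Remark 1.** The same prior adapts to row sparsity. If $B_0$ has at most $r\le s\sqrt k+k$ nonzero rows, then $\eta=C_0\sqrt{r\log p/n}$ suffices; see the end of Appendix A.4.

### 3.3 Minimax lower bound for the eigengap

**Theorem 3.3.** *Assume (B1), (B2), $k\le s^2$ and $s^2k\le p^{1-\gamma}$ for a fixed $\gamma\in(0,1)$. There is $c_\gamma>0$ such that, with*

$$\underline\eta=c_\gamma\sqrt{\frac{s\log p+s\sqrt{k\log p}}n},$$

*we have*

$$\liminf_{n\to\infty}\ \inf_{\hat k}\ \max_{j\in\{k,k+1\}}\ \sup_{\Sigma\in\mathcal D(p,j,s,\underline\eta)}\mathbb P_\Sigma(\hat k\ne j)\ge\frac12.$$

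*This remains true if $\sigma^2$ is known and $\|\Sigma\|\le2\sigma^2$.*

A consistent posterior has a consistent mode, so the bound applies to every prior. In this regime $\eta/\underline\eta\asymp(k\wedge\log p)^{1/4}$.

The term $s\log p$ is the known rank-one barrier (Berthet and Rigollet, 2013; Cai et al., 2015), and we use the same second moment method. The term $s\sqrt{k\log p}$ comes from a new construction, in which the additional factor is spread over many sparse columns.

## 4 Concluding remarks

In the regime of Theorem 3.3, the eigengap needed to count column-sparse factors grows like $k^{1/4}$, and one prior attains it up to $(\log p)^{1/4}$. We have not closed this logarithmic gap, and we do not claim that (1.2) is optimal for $k>s^2$.

Our results are statistical, and they concern the prior (2.1) rather than the Indian buffet prior. For a fixed word, $B$ is affine in each parameter vector, so the normal scale mixture form of the Cauchy law gives Gibbs updates. We have not developed or tested a sampler that moves between words.

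## Appendix A: Proofs

All bounds are uniform over the parameter class. We use three standard facts (Davidson and Szarek, 2001; Laurent and Massart, 2000).

- **(F1)** The singular values of a standard Gaussian $j\times N$ matrix, $j\le N$, lie within $\sqrt j+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.
- **(F2)** For $0<x\le1$, each tail of $\chi_N^2/N-1$ beyond $x$ has probability at most $e^{-Nx^2/8}$.
- **(F3)** For $\alpha_i\ge0$ and independent standard normal $G_i$, $\mathbb P\{\sum_i\alpha_i(G_i^2-1)<-2|\alpha|\sqrt x\}\le e^{-x}$.

Note that $\epsilon,\eta\to0$ and $n\eta^2\ge C_0^2kL$.

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* At any stage, the sum of $p^{-2\,\mathrm{cost}}$ over the available operations is at most $(1+p^{-2})^p-1+2p^{-2}\le1/2$. Sum over the length of the word. The empty word has weight one. ∎

*Proof of Lemma 2.2.* For $N\ge D$, any $N$ polynomials of degree at most $\delta$ in $D$ real variables realize at most $(8e\delta N/D)^D$ sign vectors in $\{-1,0,1\}^N$. This is Warren's bound, as given by Goldberg and Jerrum (1995).

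Fix a word of cost at most $D$. The at most $p^2$ entries of $B$ are polynomials of degree at most $D$ in at most $D$ parameters. Apply the bound to the polynomials $B_{ih}-lp^{-t}$, for integers $|l|\le p^{2t}$, taking $N=3p^{2t+2}$. Their sign vectors define at most $(8eN)^D$ cells. Lemma 2.1 bounds the number of words. ∎

*Proof of Lemma 2.3.* The word that adds the $k$ true supports has probability at least $p^{-3sk-Ak^2}/2$. The true loadings are bounded by $p^{\nu/2}$, and $c_0\le\sigma_0^2\le p^\nu$. For a large constant $t$, placing each parameter within $p^{-t}$ of its true value therefore ensures $\varrho\le1/n$. There are at most $sk+1$ parameters, and each has prior density at least $p^{-C}$ on its interval. ∎

*Proof of Lemma 2.4.* The density of each coordinate of $\xi+U$ is at most $8p^{3t}\le p^{3t+1}$ times the Cauchy density. Hence $T_g\psi(B)\le p^{(3t+1)d}\,\mathbb E\psi(g_\Xi(B))$, where $\Xi$ has independent Cauchy coordinates.

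If $B$ is generated by the word $w$, then $g_\Xi(B)$ has the law generated by the concatenation $wg$. Moreover $\Pi(w)=p^{3d+A(j'^2-j^2)}\Pi(wg)$. Sum over $w$, using that $w\mapsto wg$ is injective. ∎

### A.2 Proof of Theorem 3.1

Let $V_0$ be the column space of $B_0$, and let $P_0^\perp$ project onto its orthogonal complement. Define

$$\begin{aligned}
\mathcal A_1&=\{1/2\le S_{ii}/\Sigma_{0,ii}\le2\text{ for all }i\},\\
\mathcal A_2&=\Big\{\min_{u\in V_0,|u|=1}u^\top Su\ge(1+\tfrac{3\eta}4)\sigma_0^2,\quad\operatorname{tr}(P_0^\perp S)\le(1+\tfrac\eta4)\sigma_0^2(p-k)\Big\},\\
\mathcal A_3&=\Big\{\int (f_\Sigma/f_{\Sigma_0})(Y)\,d\Pi\ge p^{-Ak^2-C_1sk}\Big\}.
\end{aligned}$$

By (F1) and (F2), $\mathbb P_0(\mathcal A_1\cap\mathcal A_2)\to1$. On $\{\varrho\le1/n\}$, the log likelihood ratio has mean and variance $O(1/n)$. Jensen's inequality, Markov's inequality and Lemma 2.3 then give $\mathbb P_0(\mathcal A_3)\to1$ for a large integer $C_1$.

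We first cancel the factor $p^{-Ak^2}$. Consider a parameter with $K<k$.

- If $\sigma^2\ge(1+\eta/2)\sigma_0^2$, we use that $n\operatorname{tr}(P_0^\perp S)$ stochastically dominates $\sigma^2\chi^2_{n(p-k)}$ under $\mathbb P_\Sigma$.
- Otherwise, we take a $(k-K)$-dimensional subspace of $V_0\cap\ker B^\top$. The trace of $nS$ on it has law $\sigma^2\chi^2_{n(k-K)}$.

In both cases (F2) gives, for $C_0$ large in terms of $A$,

$$\mathbb P_\Sigma(\mathcal A_2)\le e^{-cn\eta^2(k-K)}\le p^{2A(K^2-k^2)}.$$

The outer inequality is trivial for $K\ge k$. By Fubini's theorem and the Cauchy–Schwarz inequality, any event $\mathcal A$ and parameter set $\mathcal F$ thus satisfy

$$\mathbb E_0\big[\Pi(\mathcal F\mid Y)\mathbb 1_{\mathcal A\cap\mathcal A_2\cap\mathcal A_3}\big]\le p^{C_1sk}\int_{\mathcal F}\mathbb P_\Sigma(\mathcal A)^{1/2}\,p^{AK^2}d\Pi.\tag{A.1}$$

By Lemma 2.1, the measure $p^{AK^2}d\Pi$ has total mass at most $2$, and mass at most $2p^{-D}$ on $\{d(w)>D\}$. Taking $M_1=C_1+1$ shows that $\{B\notin\mathcal B_D\}$ is negligible under the posterior.

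If $\Sigma_{ii}/\Sigma_{0,ii}\notin[1/4,4]$ for some $i$, then $\mathbb P_\Sigma(\mathcal A_1)\le e^{-cn}$. These parameters are negligible by (A.1) and (B2).

For the remaining parameters, the entries of $B$ are bounded by $2p^{\nu/2}$. Since $B$ has a zero row, also $c_0/4\le\sigma^2\le4p^\nu$. By Lemma 2.2 and a grid for $\sigma^2$, their laws $\mathsf N(0,\Sigma)$ are covered by $p^{CD}$ sets of Hellinger diameter at most $1/n$.

A law at Hellinger distance greater than $\delta$ from the truth, together with its ball of radius $\delta/2$, can be tested against the truth with both errors at most $e^{-n\delta^2/8}$ (Ghosal and van der Vaart, 2017, Appendix D). Combine these tests for $\delta$ a large multiple of $\sqrt{skL/n}$, and apply (A.1) to their common acceptance region. This gives Hellinger contraction at rate $\delta$.

The Hellinger affinity is $\prod_i\{2\sqrt{\mu_i}/(1+\mu_i)\}^{1/2}$, where $\mu_i$ are the eigenvalues of $\Sigma_0^{-1}\Sigma$. Hence the Hellinger distance is at least $c(1\wedge\varrho)$, and the theorem follows. ∎

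We record some consequences. Write $\Lambda=BB^\top$ and $\Lambda_0=B_0B_0^\top$. On $\mathcal G$, at least $p/4$ rows vanish in both $B$ and $B_0$. Therefore

$$\tfrac12\Sigma_0\preceq\Sigma\preceq2\Sigma_0,\qquad\Big|\frac{\sigma^2}{\sigma_0^2}-1\Big|\le\frac{2\epsilon}{\sqrt p},\qquad\|\Sigma_0^{-1/2}(\Lambda-\Lambda_0)\Sigma_0^{-1/2}\|_F\le3\epsilon.\tag{A.2}$$

### A.3 Proof of Theorem 3.2: no overestimation

Include the latent matrix $Z\in\mathbb R^{K\times n}$ among the parameters. For fixed $\sigma^2$, let $\phi$ be the density of a $p\times n$ matrix of independent $\mathsf N(0,\sigma^2)$ entries. Put

$$m_\sigma(Y)=\int\phi(Y-BZ)\,d\Pi(B,Z),\qquad\Psi(X)=\mathbb E_0\frac{\phi(Y-X)}{m_\sigma(Y)}.$$

Then

$$\mathbb E_0\,\Pi(\mathcal F\mid Y,\sigma^2)=\int_{\mathcal F}\Psi(BZ)\,d\Pi(B,Z),\qquad\int\Psi(BZ)\,d\Pi(B,Z)=1.\tag{A.3}$$

**Lemma A.1.** *If $P$ is an orthogonal projection of $\mathbb R^n$ and $B_0^\top XP=B_0^\top X$, then*

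$$\Psi(X)\le\exp\Big\{\frac{(\sigma_0^2-\sigma^2)\|X-XP\|_F^2}{2\sigma^4}\Big\}\Psi(XP).$$

*Proof.* The function $m_\sigma/\phi$ is a mixture of exponentials of affine functions, so $h=\phi/m_\sigma$ is log-concave. It is bounded by $2$, because the empty word has probability at least $1/2$. Since $Z$ is standard Gaussian, $h(YO)=h(Y)$ for every orthogonal $O$. Exponential tilting of $\mathbb P_0$ gives

$$\Psi(X)=\exp\Big\{\frac{\|B_0^\top X\|_F^2+(\sigma_0^2-\sigma^2)\|X\|_F^2}{2\sigma^4}\Big\}H(X),\qquad H(X)=\mathbb E_0\,h\Big(Y+\frac{\Sigma_0X}{\sigma^2}\Big).$$

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H$ is log-concave. Also $H(XO)=H(X)$, since $YO$ and $Y$ have the same law. Now $XP$ is the midpoint of $X$ and $X(2P-I)$, and $2P-I$ is orthogonal. Thus $H(XP)\ge H(X)$. Finally, $\|X\|_F^2-\|XP\|_F^2=\|X-XP\|_F^2$. ∎

**Step 1: localization.** For $k<j\le D$, let $\mathcal F_j$ be the set on which $K=j$, $(B,\sigma^2)\in\mathcal G$, all singular values of $Z$ lie in $[\sqrt n/2,2\sqrt n]$, and

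$$\sigma^2\ge\sigma_0^2(1-20jL/n).\tag{A.4}$$

We claim that $\{K>k\}\setminus\bigcup_j\mathcal F_j$ is negligible. Theorem 3.1 handles $\mathcal G^c$. By (F1), the prior probability that $k<K\le D$ and the condition on $Z$ fails is at most $4p^{-Ak^2}e^{-cn}$. Its expected posterior probability on $\mathcal A_3$ is therefore at most $4p^{C_1sk}e^{-cn}=o(1)$.

For (A.4), write $Y=B_0Z_0+\sigma_0W$ with $W$ standard Gaussian. Since $p\ge n$, with probability tending to one $\|W\|_F^2\ge np-pL$ and $\|W\|^2\le9p$. If $K>k$, then $BZ-B_0Z_0$ has rank at most $2K$. The Eckart–Young theorem gives

$$\|Y-BZ\|_F^2\ge\sigma_0^2\,p\,(n-L-18K).$$

Given $(Y,B,Z)$, the variable $\sigma^2$ is distributed as $(2b_0+\|Y-BZ\|_F^2)/\chi^2_{np+2a_0}$. The denominator is at most $p(n+L)$ with probability tending to one. Then $\sigma^2/\sigma_0^2\ge1-(2L+18K)/n$, which proves the claim.

**Step 2: removing a factor.** Fix $\sigma^2\in[\sigma_0^2/2,2\sigma_0^2]$ and $k<j\le D$. Choose measurably a unit vector $a=a(B)\in\ker(B_0^\top B)\subset\mathbb R^j$. Take an orthogonal matrix $O=I-2\omega\omega^\top$, with $|\omega|\in\{0,1\}$, such that $Oe_j=a$.

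Under the prior, $OZ$ is standard Gaussian and independent of $B$. Let $\bar Z$ contain its first $j-1$ rows, and let $z^\top$ be its last row. Let $P$ project onto the row space of $\bar Z$, and put $\theta=(\bar Z\bar Z^\top)^{-1}\bar Zz$. For $X=BZ$,

$$XP=BO\begin{pmatrix}I_{j-1}\\\theta^\top\end{pmatrix}\bar Z,\qquad X-XP=Ba\,z^\top(I-P).$$

In particular $B_0^\top XP=B_0^\top X$. On $\mathcal F_j$ we have $|z|\le2\sqrt n$ and $|\theta|\le4$. The vector $b=Ba$ is orthogonal to $V_0$, so (A.2) gives

$$|b|^4\le b^\top BB^\top b\le2\sigma_0^2|b|^2.$$

Hence $\|X-XP\|_F^2\le8n\sigma_0^2$. Lemma A.1 and (A.4) yield $\Psi(X)\le p^{320j}\Psi(XP)$.

**Step 3: comparing prior masses.** Let $g=(\mathsf{mix},\mathsf{mix},\mathsf{drop})$, which has cost $4j+1$. Then $XP=g_\xi(B)\bar Z$ for

$$\xi=\big(-2\omega,\ \omega,\ e_j,\ (\theta^\top,0)^\top\big),\qquad\|\xi\|_\infty\le4.$$

The matrix $\Delta=\{g_{\xi+U}(B)-g_\xi(B)\}\bar Z$ has mean zero, because $g_\xi(B)$ is affine in each of its four parameter vectors. Since $\|B\|^2\le2p^\nu$, we have $\|\Delta\|_F\le\sigma$ for a constant $t=t(c_0,\nu)$. Jensen's inequality, applied to the exponential, gives

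$$\mathbb E_U\,\phi(Y-XP-\Delta)\ge e^{-1/2}\phi(Y-XP).$$

Put $\psi_{\bar Z}(B')=\Psi(B'\bar Z)$. We have shown that $\Psi(BZ)\le p^{321j}\,T_g\psi_{\bar Z}(B)$ on $\mathcal F_j$. Apply Lemma 2.4 for each $\bar Z$, integrate over $\bar Z$, and use both parts of (A.3):

$$\mathbb E_0\,\Pi(\mathcal F_j\mid Y,\sigma^2)\le p^{321j+(3t+4)(4j+1)-A(2j-1)}\le p^{(C-A)j}.$$

**Step 4: integrating over $\sigma^2$.** For every $B$,

$$|\partial_{\sigma^2}\log f_\Sigma(Y)|\le\frac{np}{2\sigma^2}+\frac{\|Y\|_F^2}{2\sigma^4}.$$

On $\mathcal A_1$, the log posterior density of $\sigma^2$ is therefore $p^C$-Lipschitz on $[c_0/2,\infty)$. As the density integrates to at most one, it is bounded there by $p^C$. Integrating over $[\sigma_0^2/2,2\sigma_0^2]$ gives

$$\mathbb E_0\Big[\Pi\Big(\bigcup_j\mathcal F_j\,\Big|\,Y\Big)\mathbb 1_{\mathcal A_1}\Big]\le p^C\sum_{j\ge2}p^{(C-A)j}=o(1)$$

for $A\ge A_0$. Thus $\mathbb E_0\,\Pi(K>k\mid Y)\to0$.

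### A.4 Proof of Theorem 3.2: no underestimation

**Lemma A.2.** *Let $Q$ be symmetric and $m\in\mathbb N$. If $(m-1)a^\top Qa+|a|^2\operatorname{tr}Q>0$ for some $a$, then $\tilde a^\top Q\tilde a>0$ for some $\tilde a$ with at most $m$ nonzero entries.*

*Proof.* By continuity, assume that no entry of $a$ vanishes. The random vector equal to $(|a|^2/a_i)e_i$ with probability $a_i^2/|a|^2$ has mean $a$ and second moment matrix $|a|^2I$. A sum $\tilde a$ of $m$ independent copies satisfies

$$\mathbb E\,\tilde a^\top Q\tilde a=m\{(m-1)a^\top Qa+|a|^2\operatorname{tr}Q\}>0.\qquad∎$$

Since $\operatorname{rank}(B)\le\mathsf K^+(B)\le K$, it remains to exclude

$$\mathcal U=\{(B,\sigma^2)\in\mathcal G:K\le k,\ \operatorname{rank}(B)<k\}.$$

Steps 1–3 do not involve the prior, so in them we rescale to $\sigma_0=1$. This affects bounds of the form $p^C$ only through $C$.

**Step 1: the unexplained part of the true loadings.** For a point of $\mathcal U$, define

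$$F=(I+\sqrt n\,\Lambda)^{-1},\qquad R=F\Lambda_0F,\qquad N=\Sigma^{1/2}F\Lambda_0\Sigma_0^{-1/2}.$$

The matrices $F,\Lambda,\Sigma$ commute, with $\|F\Sigma\|\le2$ and $\|F\Lambda\|_F\le\sqrt{k/n}\le\epsilon$. From

$$N=F\Sigma\cdot\Sigma^{-1/2}(\Lambda_0-\Lambda)\Sigma_0^{-1/2}+F\Lambda\cdot\Sigma^{1/2}\Sigma_0^{-1/2}$$

and (A.2), we obtain $\|N\|_F\le10\epsilon$.

The eigengap implies $\Lambda_0\preceq(2/\eta)\Lambda_0\Sigma_0^{-1}\Lambda_0$. We also have $F\preceq4\Sigma_0^{-1}$ and

$$\Sigma_0^{1/2}R\Sigma_0^{1/2}=(\Sigma_0^{1/2}\Sigma^{-1/2})\,N\,(\Sigma_0^{1/2}F\Sigma_0^{1/2}).$$

Consequently

$$\operatorname{tr}(\Sigma R)\le\frac2\eta\|N\|_F^2\le\frac{200\epsilon^2}\eta,\qquad\|\Sigma_0^{1/2}R\Sigma_0^{1/2}\|_F\le60\epsilon.\tag{A.5}$$

**Step 2: a uniform noise bound.** For a fixed point of $\mathcal U$, (F3) and (A.5) give $\langle S-\Sigma_0,R\rangle\ge-120\epsilon\sqrt{x/n}$ with probability at least $1-e^{-x}$.

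Use Lemma 2.2 with a large constant $t$, and choose a point of $\mathcal U$ in each cell that contains one. Take a union bound with $x=CDL$. On $\mathcal A_1$, the map $B\mapsto\langle S-\Sigma_0,R\rangle$ is $p^C$-Lipschitz on $\{\|B\|^2\le2\|\Sigma_0\|\}$, with an exponent independent of $t$. Its variation within a cell is thus at most $1/n\le\epsilon^2$. Moreover $|\langle\Sigma_0-\Sigma,R\rangle|\le60\epsilon^2$ by (A.5). Hence, on an event $\mathcal A_4$ with $\mathbb P_0(\mathcal A_4)\to1$,

$$\langle S-\Sigma,R\rangle\ge-C\epsilon^2\quad\text{throughout }\mathcal U.\tag{A.6}$$

**Step 3: a column that increases the likelihood.** Work on $\mathcal A_1\cap\mathcal A_2\cap\mathcal A_4$ and set

$$Q=B_0^\top F\{S-(1+\eta/4)\Sigma\}FB_0.$$

By (A.5) and (A.6), $\operatorname{tr}Q\ge-C_2\epsilon^2$.

As $\operatorname{rank}(B)<k$, there is a unit vector $u=B_0a$ with $B^\top u=0$. It satisfies $Fu=u$ and $|a|^2\le1/\eta$. By (A.2) and (B1), $\sigma^2\le1+\eta/8$. The definition of $\mathcal A_2$ then gives

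$$a^\top Qa=u^\top Su-(1+\eta/4)\sigma^2\ge\eta/4.$$

Lemma A.2 applies with $m=2+\lfloor4C_2\epsilon^2/\eta^2\rfloor$. It yields an $m$-sparse $\tilde a$ such that $v=FB_0\tilde a$ satisfies $v^\top Sv>(1+\eta/4)v^\top\Sigma v$. Scale $\tilde a$ so that $v^\top\Sigma v=\eta/4$, and let $x=\Sigma v$. The rank-one inverse and determinant formulas give

$$\log\frac{f_{\Sigma+xx^\top}(Y)}{f_\Sigma(Y)}=\frac n2\Big\{\frac{v^\top Sv}{1+\eta/4}-\log\Big(1+\frac\eta4\Big)\Big\}\ge\frac{n\eta^2}{100}.\tag{A.7}$$

The identity $\Sigma F=\sigma^2I+(1-\sqrt n\sigma^2)\Lambda F$ shows that

$$x=y+B\theta,\qquad y=\sigma^2B_0\tilde a=\sigma^2F^{-1}v,\qquad\theta=(1-\sqrt n\sigma^2)B^\top v.$$

Here $|y|,|\theta|\le p^C$, and the support $J$ of $y$ satisfies $1\le|J|\le sm$.

**Step 4: comparing prior masses.** Return to the original scale. If $B$ has $j$ columns, then

$$(B,x)=(B,y)\big\{I+(\theta^\top,0)^\top e_{j+1}^\top\big\}.$$

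This is an output of $g^J=(\mathsf{add}_J,\mathsf{mix})$, whose cost is at most $sm+2k+2$. On $\mathcal A_1$, the log likelihood is $p^C$-Lipschitz in the parameters of $g^J$ on a unit cube around the displayed values.

Fix $Y$ and $\sigma^2$, and put $\psi(B')=f_{B'B'^\top+\sigma^2I}(Y)$. For a large constant $t$, (A.7) gives

$$\psi(B)\le e^{1-n\eta^2/100}\sum_{1\le|J|\le sm}T_{g^J}\psi(B)\quad\text{on }\mathcal U.$$

The sum has at most $p^{sm}$ terms. Apply Lemma 2.4, sum over $j\le k$, integrate over $\sigma^2$, and divide by the marginal likelihood. We obtain

$$\Pi(\mathcal U\mid Y)\le\exp\{1-n\eta^2/100+C(sm+k)L+3AkL\}.\tag{A.8}$$

By (B3), $\epsilon^2/\eta^2\le M_2^2\sqrt k/C_0^2$, so $m\le3\sqrt k$ for large $C_0$. Since $n\eta^2=C_0^2(s\sqrt k+k)L$, the right side of (A.8) tends to zero when $C_0$ is large in terms of $A$. This proves Theorem 3.2. ∎

*Proof of Remark 1.* Up to (A.8), condition (B3) was used only through $\eta\to0$ and $n\eta^2\ge C_0^2kL$. Both still hold, since $k\le r\le s\sqrt k+k$. The vector $y$ lies in $V_0$, so $|J|\le r$, and $sm$ may be replaced by $r$ in (A.8). ∎

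### A.5 Proof of Theorem 3.3

By scaling, take $\sigma^2=1$. Put $\kappa=\gamma/10$. The null covariance is

$$\Sigma_*=I+\lambda\sum_{i\le k}e_ie_i^\top,$$

which has $k$ factors. We construct a mixture of models with $k+1$ factors whose $\chi^2$ divergence from $\mathbb P_{\Sigma_*}$ tends to zero. The two errors of any test then sum to at least $1-o(1)$, which proves the theorem.

**Case 1: $k\ge2L$.** Here $s\to\infty$. Let $q\in(k/2,k]$ be a power of two, and set

$$d=\lfloor\sqrt{qL}\rfloor,\qquad m=\Big\lfloor\frac{sq}{4d}\Big\rfloor,\qquad\lambda^2=\frac{\kappa sd}n,\qquad\tau^2=\frac\lambda{sd}.$$

Then $\sqrt q\le d\le q$, $m^2\le s^2k\le p^{1-\gamma}$ and $\lambda\to0$.

*Construction.* Let the rows of $U\in\mathbb R^{(q-1)\times q}$ be the nonconstant orthonormal Haar vectors, and let $w=q^{-1/2}(1,\dots,1)^\top$. Thus $UU^\top=I$, $U^\top U=I-ww^\top$, and each column of $U$ has $\log_2q\le s/2$ nonzero entries.

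Among the last $p-k$ coordinates, form $m$ disjoint groups of a common size $N\ge p/(2m)$. Independently for $i\le m$, draw a uniform coordinate $r_i$ from group $i$ and a uniform $d$-subset $T_i$ of $\{1,\dots,q\}$. Let $H\in\mathbb R^{(p-k)\times q}$ equal $\tau$ at the positions $(r_i,l)$ with $l\in T_i$, and zero elsewhere. Define

$$B_H=\begin{pmatrix}\sqrt\lambda\,U&0\\0&\sqrt\lambda\,I_{k+1-q}\\H&0\end{pmatrix}\in\mathbb R^{p\times(k+1)},\qquad\Sigma_H=I+B_HB_H^\top.$$

Comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4) gives, for independent uniform $d$-subsets and $x\ge0$,

$$\mathbb Ee^{x|T\cap T'|}\le\{1+(e^x-1)d/q\}^d\le p^{e^x-1}.\tag{A.9}$$

Let $\mathcal E$ be the event that each $l$ belongs to at most $s/2$ of the sets $T_i$, and that $|T_i\cap T_j|\le5L$ for all $i\ne j$. The binomial Chernoff bound and (A.9) with $x=1$ give

$$\mathbb P(\mathcal E^c)\le qe^{-s/12}+m^2p^{-3}=o(1).$$

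Our mixture draws $H$ conditionally on $\mathcal E$.

*Membership in the class.* On $\mathcal E$, the columns of $B_H$ are $s$-sparse. Bounding the row and column sums of $H$ gives $\|H\|^2\le\tau^2ds=\lambda$, so $\|\Sigma_H\|\le1+2\lambda$. Also $|Hw|^2=m\tau^2d^2/q\ge\lambda/5$.

For $x=\alpha w+y$ with $y\perp w$, put $\beta=\lambda|Ux|^2+|Hx|^2=\lambda|y|^2+|Hx|^2$. Then

$$|\alpha|\sqrt{\lambda/5}\le|Hx|+\sqrt\lambda|y|\le\sqrt{2\beta},$$

and hence $\lambda|x|^2\le11\beta$. It follows that $\lambda_{k+1}(B_HB_H^\top)\ge\lambda/11\ge\underline\eta$ for small $c_\gamma$.

*Second moment.* For $H,H'$ satisfying $\mathcal E$, let

$$G=\int\frac{f_{\Sigma_H}f_{\Sigma_{H'}}}{f_{\Sigma_*}},\qquad O=\{i:r_i=r_i'\}.$$

Let $H_O,H'_O$ consist of the common rows. Under the null the coordinates are independent, so those used by only one alternative integrate out. Gaussian integration then gives $G=\det(I-\Delta\Delta')^{-n/2}$, where

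$$\Delta=\begin{pmatrix}0&\mu UH_O^\top\\\mu H_OU^\top&H_OH_O^\top\end{pmatrix},\qquad\mu^2=\frac\lambda{1+\lambda},$$

and $\Delta'$ is defined likewise. We have $\|\Delta\|\le2\lambda$ and $\|\Delta\|_F^2\le3\lambda\|H_O\|_F^2=3\lambda^2|O|/s$. Expanding the log determinant gives

$$\log G\le\frac n2\big\{\operatorname{tr}(\Delta\Delta')+\|\Delta\Delta'\|_F^2\big\},$$

with

$$\operatorname{tr}(\Delta\Delta')=2\mu^2\langle H_OU^\top,H'_OU^\top\rangle+\langle H_OH_O^\top,H'_OH_O'^\top\rangle.$$

The three resulting terms are bounded as follows:

$$\begin{aligned}
n\mu^2\langle H_OU^\top,H'_OU^\top\rangle&\le n\lambda\langle H_O,H'_O\rangle=\kappa\sum_{i\in O}|T_i\cap T_i'|,\\
n\langle H_OH_O^\top,H'_OH_O'^\top\rangle&\le n\tau^4|O|(d^2+5Lds/2)\le4\kappa L|O|,\\
n\|\Delta\Delta'\|_F^2&\le12n\lambda^4|O|/s\le12\kappa^2|O|\,skL/n\le\kappa|O|.
\end{aligned}$$

The first line uses that $H$, $H'$ and $w$ are nonnegative. The second uses the Cauchy–Schwarz inequality, both parts of $\mathcal E$, and $d\le s\sqrt L$. Therefore

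$$\log G\le\kappa\sum_{i\in O}(|T_i\cap T_i'|+3L).$$

Average this bound over two independent unconditioned draws, using (A.9) and $e^\kappa-1\le2\kappa$. We get

$$1+\chi^2\le\mathbb P(\mathcal E)^{-2}\Big(1+\frac{p^{5\kappa}}N\Big)^m\le(1+o(1))\exp(2m^2p^{5\kappa-1})\to1.$$

**Case 2: $k<2L$.** Use the same construction with $q=d=1$, $U$ empty, $m=s$, $\lambda^2=\kappa sL/n$, $\tau^2=\lambda/s$, and no conditioning. The columns are $s$-sparse and the eigengap is $\lambda\ge\underline\eta$. Now

$$G=(1-\tau^4|O|^2)^{-n/2}\le e^{n\tau^4|O|^2}\le p^{\kappa|O|}.$$

Hence $1+\chi^2\le\exp(2s^2p^{\kappa-1})\to1$. ∎
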